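# Privately Solving Linear Programs with Sensitive Columns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a linear program in which each variable belongs to one person, whose private data is that variable's column. Hsu, Roth, Roughgarden, and Ullman showed that such programs cannot in general be solved under differential privacy. We determine which ones can. The answer depends on whether the program has a *flat* solution, whose coordinates are close to one another in ratio. We give an efficient private solver that competes with the best flat point, a converse that applies to every individual program, and a lower bound showing that the solver's additive error is optimal.

## 1 Introduction

Many linear programs (LPs) make one decision per person. A city choosing a citizens' panel, for example, has a variable for each volunteer and a constraint for each quota. A volunteer's column lists the groups she belongs to, which may reveal her income, health, or politics.

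In their taxonomy of private LPs, Hsu, Roth, Roughgarden, and Ullman [HRRU14] call these programs *high-sensitivity column private*. They prove that no private algorithm solves all of them to non-trivial accuracy, even if it may ignore most constraints, and they leave open whether another relaxation helps. Later work relaxed the privacy requirement instead. Under *joint* differential privacy, each person's variable is shown to her alone. But the membership of a panel is public, so that relaxation does not apply.

The hard instance of [HRRU14] is extreme: its only solution is the database itself. This suggests a finer question. *Which column private LPs can be solved under standard differential privacy, and how accurately?* We show that one efficiently computable parameter of the LP gives the answer.

### 1.1 Our Results and Techniques

We consider feasibility LPs of the form

$$\text{find } x\in[0,1]^d\quad\text{s.t. } Ax\le b.$$

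The columns $a_1,\dots,a_d\in\mathbb R^m$ are private, and are scaled so that $\|a_j\|_2\le1$. The vector $b$ is public. Since $\|Ax\|_\infty\le d$, we assume $\|b\|_\infty\le d$. The *violation* of $x$ is $\max\{0,\max_i(Ax-b)_i\}$.

Call $u,v\in[0,1]$ *$\epsilon$-close* if $u,v$ are within a factor $e^\epsilon$ of each other, and so are $1-u,1-v$. Call a point *$\epsilon$-flat* if every two of its coordinates are $\epsilon$-close. Our parameter is

$$V_\epsilon(A,b)=\text{the least violation of an $\epsilon$-flat point},$$

which is itself the value of an LP. We prove three things about it.

1. **Flat solutions suffice** (Theorem 8). For $0<\kappa\le\min\{1,\epsilon\}$, an efficient $(\epsilon,\delta)$-private algorithm outputs an *integral* point that, with probability $0.99$, has violation at most
$$V_{\epsilon-\kappa}(A,b)+O\Big(\tfrac1\kappa\sqrt{\log(2m)\log(md/\delta)}\Big).$$

2. **Flat solutions are necessary, for every LP** (Theorem 10). If the columns are presented in random order, every $(\epsilon,\delta)$-private solver has expected violation essentially at least $V_{2\epsilon}(A,b)$. If they are resampled with replacement, the bound is $V_\epsilon(A,b)$. This holds even for solvers tailored to $A$.

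3. **The additive term is optimal** (Theorem 12). Over a polynomial range of parameters, the factor $1/\kappa$ and both logarithms are needed, even for fractional outputs.

Table 1 summarizes the resulting threshold behavior.

| Programs | Best possible violation |
|---|---|
| Worst case with $V_{\epsilon-\kappa}=0$ | $\Theta\big(\sqrt{\log m\log(1/\delta)}/\kappa\big)$ |
| Worst case with $V_\epsilon=0$ | $\tilde\Theta(\sqrt d)$ |
| Any one LP, columns resampled | $V_\epsilon\pm\tilde O(\sqrt d)$ |

*Table 1: Solvability under column privacy. Section 4 gives the parameter ranges. Tildes hide logarithms of $m$, $d$, and $1/\delta$.*

Flatness matters because flipping a coin of bias $y_j$ is a form of randomized response [War65] when the possible biases are close. Independent coins, however, add error of order $\sqrt d$. We let each coin correct the errors of the earlier ones. Now every coin depends on every person's column, while randomized response has already spent all but $\kappa$ of the privacy budget. The key step is a telescoping bound showing that a person's total influence on the other $d-1$ coins fits within $\kappa$.

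The matching lower bound is a packing argument in which changing a column costs only $O(\kappa)$ rather than $\epsilon$.

### 1.2 Related Work

Most work following [HRRU14] concerns private rows [KMMST25, ENNV25, ENNV26, CZ26] or private scalars [MSVV21]. Private columns were studied under joint privacy by Hsu, Huang, Roth, and Wu [HHRW16] and by Huang and Zhu [HZ18]. Section 3.1 adapts their method of best responses to noisy prices. Followed by independent rounding, that method would give standard privacy with additive error of order $\sqrt d$. For constant $\kappa$, our error is logarithmic.

Our rounding is a weighted, clipped form of Klein's randomized nearest-plane algorithm [Kle00], which Gentry, Peikert, and Vaikuntanathan [GPV08] used to hide a lattice basis. Close relatives are stochastic OPTQ, whose $\ell_\infty$ error is bounded in [ZZCS25], and the self-balancing walk [ALS21]. Our accuracy analysis is in the spirit of these papers. Dupré la Tour [Dup26] gives private rounding and signing procedures based on partial colorings. In our setting the point being rounded is itself sensitive, and we need the exact constant in its privacy cost.

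Lemma 3 is the binary case of the known structure of locally private channels [KOV16]. Packing arguments are due to Hardt and Talwar [HT10], and the first step of ours resembles the auditing bound of [SNJ23]. We know of no earlier characterization of the solvable column private LPs.

## 2 Differential Privacy Preliminaries

Two matrices are *neighbors* if they differ in one column, which may be replaced by any vector of norm at most $1$.

**Definition 1** ([DMNS06, HRRU14])**.** An algorithm $\mathcal M$ is *$(\epsilon,\delta)$-column private* if for all $b$, all neighbors $A,A'$, and all events $\mathcal S$,
$$\Pr[\mathcal M(A,b)\in\mathcal S]\le e^\epsilon\Pr[\mathcal M(A',b)\in\mathcal S]+\delta.$$

The same inequality then holds for expectations of $[0,1]$-valued functions of the output. To prove privacy, it suffices to show that the log-likelihood ratio of the output is at most $\epsilon$ with probability $1-\delta$. Privacy parameters add under adaptive composition [DR14]. We also use the Gaussian mechanism.

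**Theorem 2** ([BS16])**.** *Suppose $T$ adaptively chosen vectors, each of $\ell_2$ sensitivity at most $\Delta$, are released with independent $\mathcal N(0,T\sigma^2I)$ noise. Let $\rho=\Delta^2/(2\sigma^2)$. For every $L>0$, the transcript is $(\rho+2\sqrt{\rho L},\,e^{-L})$-private.*

## 3 Column Private LPs

We begin with the structure of flat points. Let $\omega(\epsilon)=1/(1+e^\epsilon)$ and $W_\epsilon=[\omega(\epsilon),1-\omega(\epsilon)]$.

**Lemma 3.** *For every distribution $\pi$ on $\{1,2,3\}$, any two numbers in $\pi_2+\pi_3W_\epsilon$ are $\epsilon$-close. Every $\epsilon$-flat point equals $\pi_2\mathbf 1+\pi_3z$ for some such $\pi$ and some $z\in W_\epsilon^d$. Moreover, $V_{\epsilon-\kappa}\le V_\epsilon+\kappa d/4$ for $0\le\kappa\le\epsilon$.*

*Proof.* The $\epsilon$-close pairs $l\le u$ form the triangle with vertices $(0,0)$, $(1,1)$, and $(\omega,1-\omega)$. So $l,u$ are close exactly when $[l,u]=\pi_2+\pi_3W_\epsilon$ for some $\pi$, and then any two numbers between them are close too. For the second claim, apply this to the smallest and largest coordinates. For the third, $|\omega'|\le1/4$, so projecting $z$ onto $W_{\epsilon-\kappa}^d$ moves each coordinate by at most $\kappa/4$. ∎

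For the rest of this section, fix $0<\kappa\le\min\{1,\epsilon\}$ and $0<\delta\le\beta<1$, and set

$$\epsilon_0=\epsilon-\kappa,\qquad L=\log\frac{16md}{\delta},\qquad \Lambda=\log\frac{16m}{\beta},\qquad \sigma=\frac{64\sqrt L}{\kappa},\qquad \tau=\frac\kappa{10}.$$

### 3.1 Finding a Flat Point with Multiplicative Weights

We run two copies of multiplicative weights. One weighs the constraints. The other learns the mixture $\pi$ of Lemma 3.

> **Algorithm 1: Finding a flat point**
>
> Set $T=d^2$ and $\eta=\sqrt\Lambda/(T\sigma)$. For $t=1,\dots,T$:
>
> 1. Define distributions $q^t_i\propto\exp(\eta\sum_{s<t}\hat v^s_i)$ on $[m]$ and $\pi^t_k\propto\exp(\eta\sum_{s<t}\hat u^s_k)$ on $\{1,2,3\}$.
> 2. Let $z^{t,1}=\mathbf 0$ and $z^{t,2}=\mathbf 1$. Let $z^{t,3}_j$ be $\omega(\epsilon_0)$ if $\langle q^t,a_j\rangle\ge0$, and $1-\omega(\epsilon_0)$ otherwise.
> 3. Let $y^t=\sum_k\pi^t_kz^{t,k}$, $\;v^t=Ay^t-b$, and $u^t_k=-\langle q^t,Az^{t,k}\rangle$.
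> 4. Let $(\hat v^t,\hat u^t)=(v^t,u^t)+\mathcal N(0,T\sigma^2I)$.
>
> Return $y=\frac1T\sum_ty^t$.

The point $y$ is not published.

**Lemma 4.** *With probability at least $1-\beta/2$, the violation of $y$ is at most $V_{\epsilon_0}(A,b)+8\sigma\sqrt\Lambda$.*

*Proof.* Let $\Phi_t=\sum_i\exp\big(\eta\sum_{s\le t}(\hat v^s_i-\langle q^s,v^s\rangle)\big)$. The vector $v^t\in[-2d,2d]^m$ is determined before the noise of round $t$. Hoeffding's lemma and the Gaussian moment generating function give
$$\mathbb E[\Phi_t\mid\text{past}]\le\Phi_{t-1}\exp(2\eta^2d^2+\eta^2T\sigma^2/2)\le\Phi_{t-1}\exp(\eta^2T\sigma^2).$$
Thus $\mathbb E\Phi_T\le me^\Lambda$, and $\Phi_T\le e^{2\Lambda}$ except with probability $me^{-\Lambda}$. The average noise in each coordinate is $\mathcal N(0,\sigma^2)$, so it is at least $-\sigma\sqrt{2\Lambda}$ except with probability $e^{-\Lambda}$. Hence, except with probability $2me^{-\Lambda}$,
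$$\max_i(Ay-b)_i\le\frac1T\sum_t\langle q^t,Ay^t-b\rangle+4\sigma\sqrt\Lambda.$$
The same argument for $\pi^t$ and $u^t$ shows that, except with probability $6e^{-\Lambda}$,
$$\frac1T\sum_t\langle q^t,Ay^t\rangle\le\frac1T\sum_t\langle q^t,Az^{t,k}\rangle+4\sigma\sqrt\Lambda\qquad(k=1,2,3).$$
Write the best $\epsilon_0$-flat point as $y^*=\pi_2^*\mathbf 1+\pi^*_3z^*$, and average these three inequalities with weights $\pi^*$. Since $z^{t,3}$ minimizes $\langle q^t,Az\rangle$ over $W_{\epsilon_0}^d$, we get
$$\max_i(Ay-b)_i\le\frac1T\sum_t\langle q^t,Ay^*-b\rangle+8\sigma\sqrt\Lambda\le V_{\epsilon_0}+8\sigma\sqrt\Lambda.$$
The failure probability is at most $8me^{-\Lambda}=\beta/2$. ∎

### 3.2 Rounding with Feedback

Next we round $y$ one coordinate at a time. Each coin is biased against the error accumulated so far, by an amount that is small when many later coins can share the correction. Let $\operatorname{clip}$ denote projection onto $[-\tau,\tau]$.

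> **Algorithm 2: Rounding with feedback**
>
> Let $w_t=\min\{y_t,1-y_t\}$. For $t=1,\dots,d+1$, let
> $$M_t=\sigma^2I+\sum_{s\ge t}w_sa_sa_s^\top,\qquad P_t=M_t^{-1}.$$
> Set $S_0=\theta_0=0$. For $t=1,\dots,d$:
>
> 1. Let $p_t=y_t-w_t\operatorname{clip}(\langle a_t,\theta_{t-1}\rangle)$.
> 2. Draw $x_t\in\{0,1\}$ with mean $p_t$.
> 3. Let $S_t=S_{t-1}+(x_t-y_t)a_t$ and $\theta_t=P_{t+1}S_t$.
>
> Output $x$.

Both accuracy and privacy rest on the following telescoping bound. Write $g_t=P_{t+1}a_t$, and note that $\|P_t\|\le\sigma^{-2}$.

**Lemma 5.** *For every $v\in\mathbb R^m$,*
$$\sum_tw_t\langle v,g_t\rangle^2\le(1+\sigma^{-2})\frac{\|v\|_2^2}{\sigma^2}\qquad\text{and}\qquad\sum_tw_t\langle v,P_ta_t\rangle^2\le\frac{\|v\|_2^2}{\sigma^2}.$$

*Proof.* Let $h_t=w_t\langle a_t,g_t\rangle\in[0,\sigma^{-2}]$. The Sherman–Morrison formula gives
$$P_{t+1}-P_t=\frac{w_tg_tg_t^\top}{1+h_t},\qquad P_ta_t=\frac{g_t}{1+h_t}.$$
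Summing the first identity gives $\sum_tw_t\langle v,g_t\rangle^2/(1+h_t)\le v^\top P_{d+1}v=\|v\|_2^2/\sigma^2$. Both claims follow. ∎

**Lemma 6.** *Fix $A$ and $y\in[0,1]^d$.*

*(a) Let $\|a\|_2\le1$. With probability at least $1-e^{-L}$, we have $|\langle v,\theta_t\rangle|\le\tau$ for all $t$ and all $v\in\{a,a_1,\dots,a_d\}$.*

*(b) With probability at least $1-\beta/2$, every coordinate of $A(x-y)$ is at most $3\sigma\sqrt\Lambda$.*

*Proof.* Let $\xi_t=x_t-p_t$, and define the martingale $\vartheta_t=\sum_{s\le t}\xi_sg_s$. If clipping is inactive at step $t$, then
$$S_t=M_t\theta_{t-1}-w_ta_ta_t^\top\theta_{t-1}+\xi_ta_t=M_{t+1}\theta_{t-1}+\xi_ta_t,$$
so $\theta_t=\theta_{t-1}+\xi_tg_t$. Thus $\theta_t=\vartheta_t$ as long as no step has been clipped.

Let $\|v\|_2\le1$. The increments of $\langle v,\vartheta_t\rangle$ have absolute value at most $\sigma^{-2}$. The conditional variance of $\xi_t$ is at most $(1+\tau)w_t$, so by Lemma 5 the conditional variances of the increments sum to at most $2/\sigma^2$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $\mathbb Ee^{\lambda\langle v,\vartheta_d\rangle}\le e^{2\lambda^2/\sigma^2}$ for $0\le\lambda\le\sigma^2$. Doob's inequality with $\lambda=r\sigma^2/4$ gives
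$$\Pr\big[\max_t\langle v,\vartheta_t\rangle>r\big]\le e^{-r^2\sigma^2/8}\qquad(0<r\le4).\tag{1}$$

For (a), apply (1) with $r=\tau$ to the $d+1$ vectors and their negatives. The total failure probability is at most $2(d+1)e^{-5L}\le e^{-L}$. Outside this event, induction on $t$ shows that no step is clipped and $\theta_t=\vartheta_t$ throughout.

For (b), in the absence of clipping we have $A(x-y)=S_d=\sigma^2\vartheta_d$. Apply (1) to each standard basis vector with $r=\sqrt{8\Lambda}/\sigma\le1$. The total failure probability is at most $e^{-L}+me^{-\Lambda}\le\beta/2$. ∎

### 3.3 Achieving Column Privacy

We now show that feedback costs only $\kappa/2$ more than randomized response.

**Lemma 7.** *Suppose $(A,y)$ and $(A',y')$ differ only in column $j$ and coordinate $j$, and $y_j,y_j'$ are $\epsilon_0$-close. Then the corresponding outputs $x,x'$ of Algorithm 2 satisfy, for every $\mathcal S$,*
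$$\Pr[x\in\mathcal S]\le e^{\epsilon_0+\kappa/2}\Pr[x'\in\mathcal S]+2e^{-L}.$$

*Proof.* Draw $x$ from the run on $(A,y)$. Primed quantities are computed from $(A',y')$ along the *same* sequence $x$. Let $Z_t$ be the logarithm of the ratio of the unprimed to the primed conditional probability of $x_t$. The log-likelihood ratio of $x$ is $\sum_tZ_t$.

*The coin of person $j$.* Feedback multiplies the probability of each outcome by a factor in $[1-\tau,1+\tau]$. Therefore
$$Z_j\le\epsilon_0+\log\frac{1+\tau}{1-\tau}\le\epsilon_0+\kappa/4.$$

*Her influence on the other coins.* Let $I_t$ indicate that $|\langle a_j,\theta_{t-1}\rangle|\le1$ and $|\langle a_j',\theta_{t-1}\rangle|\le1$. For $t\ne j$, put
$$D_t=I_t\,\langle a_t,\theta'_{t-1}-\theta_{t-1}\rangle.$$
Both $I_t$ and $D_t$ are determined by $x_1,\dots,x_{t-1}$.

If $t<j$, then $S'_{t-1}=S_{t-1}$, so
$$\theta'_{t-1}-\theta_{t-1}=P'_t(M_t-M_t')\theta_{t-1}=P'_t\big(w_ja_ja_j^\top-w_j'a_j'a_j'^\top\big)\theta_{t-1}.$$
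Since $w_j,w_j'\le1/2$, this gives $|D_t|\le\frac12\big(|\langle a_j,P'_ta_t\rangle|+|\langle a_j',P'_ta_t\rangle|\big)$.

If $t>j$, then $P'_t=P_t$. Also $S'_{t-1}-S_{t-1}$ equals $u=(x_j-y_j')a_j'-(x_j-y_j)a_j$, which has norm at most $2$ and does not depend on $t$. So $|D_t|\le|\langle u,P_ta_t\rangle|$.

Apply Lemma 5 to the primed input for $t<j$, and to the unprimed input for $t>j$. For every sequence $x$, we obtain
$$\sum_{t\ne j}w_tD_t^2\le\frac5{\sigma^2},\qquad\max_{t\ne j}|D_t|\le\frac2{\sigma^2}.\tag{2}$$

*The resulting privacy loss.* Let $\lambda=8L/\kappa$. We claim that for $t\ne j$,
$$\mathbb E[e^{\lambda I_tZ_t}\mid x_1,\dots,x_{t-1}]\le\exp(8\lambda^2w_tD_t^2).\tag{3}$$
This is trivial if $I_t=0$ or $w_t=0$. Otherwise $|p_t-p'_t|\le w_t|D_t|$, because clipping is $1$-Lipschitz, and $\min\{p_t,1-p_t\}\ge w_t/2$. So $\zeta=e^{-Z_t}-1$ satisfies, conditionally,
$$\mathbb E\zeta=0,\qquad|\zeta|\le2|D_t|\le\frac4{\sigma^2},\qquad\mathbb E\zeta^2=\frac{(p_t-p_t')^2}{p_t(1-p_t)}\le4w_tD_t^2.$$
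Our parameters give $(\lambda+2)|\zeta|\le1/2$, and hence $(1-|\zeta|)^{-\lambda-2}\le2$. Taylor's theorem now gives $(1+\zeta)^{-\lambda}\le1-\lambda\zeta+2\lambda^2\zeta^2$, which proves (3).

By (3), $\exp\sum_{t\ne j}(\lambda I_tZ_t-8\lambda^2w_tD_t^2)$ has expectation at most $1$. By (2) and Markov's inequality,
$$\Pr\Big[\sum_{t\ne j}I_tZ_t>\frac\kappa4\Big]\le\exp\Big(\frac{40\lambda^2}{\sigma^2}-2L\Big)\le e^{-L}.$$
Lemma 6(a) with $a=a_j'$ shows that every $I_t$ equals $1$, except with probability $e^{-L}$. So $\sum_tZ_t\le\epsilon_0+\kappa/2$ with probability at least $1-2e^{-L}$. ∎

Our solver runs Algorithm 1, passes $y$ to Algorithm 2, and publishes $x$.

**Theorem 8.** *The solver is $(\epsilon,\delta)$-column private and uses $O(md^3+m^2d)$ arithmetic and sampling operations. With probability at least $1-\beta$, its output $x\in\{0,1\}^d$ has violation at most*
$$V_{\epsilon-\kappa}(A,b)+\frac{704}{\kappa}\sqrt{\log\frac{16m}\beta\,\log\frac{16md}\delta}.$$

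*Proof.* Lemmas 4 and 6(b) give additive error $11\sigma\sqrt\Lambda$, as stated. For the running time, compute the matrices $P_t$ by rank-one updates.

For privacy, first consider the transcript $(\hat v^t,\hat u^t)_{t\le T}$. Given the earlier rounds, the coordinates $y^t_j$ and $z^{t,k}_j$ depend on $A$ only through $a_j$. Changing one column therefore moves $v^t$ by at most $2$ in $\ell_2$ norm, moves each of $u^t_2,u^t_3$ by at most $2$, and leaves $u_1^t=0$. By Theorem 2 with $\Delta=4$, the transcript is $(\kappa/2,e^{-L})$-private.

Now fix the transcript, and let $\bar\pi=\frac1T\sum_t\pi^t$. Each $y_j$ is a function of $a_j$ alone, with values in $\bar\pi_2+\bar\pi_3W_{\epsilon_0}$. By Lemma 3, neighboring matrices give inputs that satisfy the hypothesis of Lemma 7. Composition gives $(\epsilon_0+\kappa,3e^{-L})$-privacy, and $3e^{-L}\le\delta$. ∎

**Remark 9.** An objective $c^\top x$ can be included as a row $-c^\top x\le-t$, where $\|(a_j,c_j)\|_2\le1$. Suppose a feasible $\epsilon_0$-flat point exists, and let OPT be the best objective value of such a point. For each $t$, the value $V_{\epsilon_0}$ of the extended LP has sensitivity $2$. Scan $t=d,d-1,\dots,-d$ with the $\kappa$-private sparse vector technique [DR14, §3.6]. With probability $1-\beta$, this finds $t\ge\mathrm{OPT}-1$ with $V_{\epsilon_0}=O(\log(2d/\beta)/\kappa)$. Theorem 8 then applies to the extended LP.

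### 3.4 Private Panel Selection

Suppose each of $d$ volunteers belongs to at most $f\ge1$ groups, and there are upper and lower quotas for each group and for the panel size. The columns then have norm $O(\sqrt f)$.

Suppose some lottery meets the quotas in expectation, with selection probabilities that are at most $1/2$ and within a factor $e^{\epsilon-\kappa}$ of each other. These probabilities form an $(\epsilon-\kappa)$-flat point, because $(1-l)/(1-u)\le u/l$ for $0<l\le u\le1/2$. After rescaling, Theorem 8 publishes an actual panel that meets every quota to within $\tilde O(\sqrt f/\kappa)$. It protects the attributes of every volunteer, including those selected.

## 4 Lower Bounds

We first show that $V_\epsilon$ is the right benchmark, and then that the additive term cannot be improved. In this section, solvers may output any point of $[0,1]^d$ and need not be efficient.

### 4.1 Arbitrary LPs

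A solver could have the answer to one fixed input built in, so a bound for an individual LP must randomize who holds which column. Given $A$, let $\hat A$ have columns $a_{J_1},\dots,a_{J_d}$. We call $\hat A$ *shuffled* if $J$ is a uniform permutation of $[d]$, and *resampled* if the $J_j$ are independent and uniform in $[d]$.

**Theorem 10.** *For every $(A,b)$, the expected violation of every $(\epsilon,\delta)$-column private solver on $(\hat A,b)$ is at least*
$$V_\epsilon(A,b)-\delta d\quad\text{if $\hat A$ is resampled},\qquad V_{2\epsilon}(A,b)-(1+e^\epsilon)\delta d\quad\text{if $\hat A$ is shuffled}.$$

*Proof.* Let $x$ be the output, and put $y_k=\frac1d\sum_j\mathbb E[x_j\mid J_j=k]$. Each $J_j$ is uniform, so $\mathbb E[\hat Ax]=Ay$. By convexity, the expected violation is at least the violation of $y$ in $(A,b)$.

In the resampled case, the inputs conditioned on $J_j=k$ and on $J_j=k'$ can be coupled to be neighbors. So $l=\min_ky_k$ and $u=\max_ky_k$ satisfy
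$$u\le e^\epsilon l+\delta,\qquad1-l\le e^\epsilon(1-u)+\delta.$$
Project each coordinate of $y$ onto $[l+\delta,u-\delta]$, or onto $(l+u)/2$ if that interval is empty. The result is $\epsilon$-flat, and the violation changes by at most $\delta d$.

In the shuffled case, exchanging $k$ and $k'$ couples the two inputs so that they differ in two columns. The same argument applies with parameters $(2\epsilon,(1+e^\epsilon)\delta)$. ∎

In particular, a solver that treats people symmetrically obeys the second bound on *every* input. For constant $\epsilon$ and $\delta\le1/d$, our solver with budget $2\epsilon+\kappa$ is thus within $\tilde O(1/\kappa)$ of every symmetric $(\epsilon,\delta)$-private solver, input by input. Resampling removes the factor $2$.

**Corollary 11.** *Let $d\ge2$, $\epsilon\ge d^{-1/2}$, and $0<\delta\le1/d$. For every $(A,b)$, the least expected violation of an $(\epsilon,\delta)$-column private solver on the resampled LP lies between $V_\epsilon(A,b)-1$ and $V_\epsilon(A,b)+\tilde O(\sqrt d)$. One efficient solver attains the upper bound for all $(A,b)$.*

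*Proof.* The lower bound is Theorem 10. For the upper bound, take $\kappa=d^{-1/2}$ and $\beta=1/d$ in Theorem 8. By Lemma 3, and since violations never exceed $2d$, the expected violation given $\hat A$ is at most $V_\epsilon(\hat A,b)+\tilde O(\sqrt d)$. If $y$ attains $V_\epsilon(A,b)$, then $(y_{J_j})_j$ is also $\epsilon$-flat. Applying Hoeffding's inequality to this point gives $\mathbb EV_\epsilon(\hat A,b)\le V_\epsilon(A,b)+O(\sqrt{d\log(2m)})$. ∎

### 4.2 LPs Near the Threshold

Let $\gamma^*=\tanh(\epsilon/2)$, so that $W_\epsilon=\{z:|2z-1|\le\gamma^*\}$. Let $\gamma=\gamma^*-\kappa$.

Our gadget has a parameter $k$. Put $m'=\lfloor m/2\rfloor-1$ and $N=\binom{m'}k$. For each $k$-subset $K$ of $[m']$, form a group of $n=\lfloor d/N\rfloor$ people. Person $j$ holds a private sign $s_j$. Write
$$X_K=\sum_{j\text{ in group }K}x_j,\qquad U_K=\sum_{j\text{ in group }K}s_jx_j,\qquad R_i=\sum_{K\ni i}\Big(\frac{\gamma n}2-U_K\Big).$$
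The LP is
$$\text{find }x\in[0,1]^d\quad\text{s.t. }R_i=0\ \text{ for each }i\in[m'],\qquad\sum_KX_K=\frac{Nn}2.$$
We write each equality as two inequalities and divide by $\sqrt{2k+2}$, so that columns have norm $1$. Leftover rows and columns are zero. Flipping one sign changes one column and leaves $b$ fixed.

**Theorem 12.** *There are absolute constants $c,m_0>0$ with the following property. Let $\epsilon\le1$, $\;0<\kappa\le\min\{\epsilon/3,2^{-16}\}$, and $Q=\kappa\min\{\sqrt d,1/\delta\}$. Assume $\max\{m_0,\log^2Q\}\le m\le Q$. Suppose an $(\epsilon,\delta)$-column private solver has violation at most $\alpha$, with probability at least $2/3$, on every LP with $V_{\epsilon-\kappa}=0$. Then*
$$\alpha\ge\frac c\kappa\sqrt{\log m\,\log Q}.$$

*Proof.* Use the gadget with $k=\lfloor\log Q/\log m\rfloor\in[1,\sqrt m]$. For large $m_0$,
$$Q\ge m^k\ge N\ge(m'/k)^k\ge m^{k/3}\ge Q^{1/6}.$$
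So $N$ exceeds any desired constant, $n\ge N/(2\kappa^2)$, and $\delta\le\kappa/N$. Note also that $0\le\gamma\le\gamma^*\le1/2$.

Let $h=\alpha\sqrt{2k+2}$. It suffices to show $h=\Omega(\log N/\kappa)$. We may therefore assume $h\le\log N/\kappa$, which implies $h\le\kappa n/4$.

Draw the signs independently and uniformly, and let $x$ be the solver's output. With probability at least $1-2Ne^{-\kappa^2n/128}\ge3/4$, the sum of the signs in every group is at most $\kappa n/8$ in absolute value. In that case, in a group with $n_\pm$ people of sign $\pm1$, give those people the value
$$z_\pm=\frac{1\pm\gamma}2\cdot\frac n{2n_\pm}.$$
This point is feasible, and $|2z_\pm-1|\le\gamma+\kappa/2\le\tanh((\epsilon-\kappa)/2)$, so $V_{\epsilon-\kappa}=0$. Let $G$ be the event that $x$ satisfies all the unscaled equalities to within $h$. Then $\Pr[G]\ge1/2$.

*A consequence of privacy.* Fix a group $K$, and define its *slack* $\Gamma_K=\gamma^*X_K-U_K$. Let $f=f(s,x)$ take values in $[0,1]$. Let $f^j$ be its value with $s_j$ flipped and $x$ unchanged. Conditioning on the other signs and applying privacy,
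$$\mathbb E\big[\mathbf 1[s_j=1]\,x_jf\big]\le e^\epsilon\,\mathbb E\big[\mathbf 1[s_j=-1]\,x_jf^j\big]+\delta.$$
Let $X^\pm=(X_K\pm U_K)/2$ be the total of $x_j$ over group members of sign $\pm1$. Then $X^--e^{-\epsilon}X^+=\chi\Gamma_K$, where $\chi=(1+e^{-\epsilon})/2\in[1/2,1]$. Summing over the group and rearranging gives
$$\mathbb EY_f\le\delta n,\qquad\text{where}\quad Y_f={\sum}^-x_j(f-f^j)-\chi\Gamma_Kf.\tag{4}$$
Here $\sum^-$ runs over group members with $s_j=-1$. Flipping such a sign lowers $\Gamma_K$ by $2x_j$, and lowers $R_i$ by $2x_j$ for each $i\in K$. It leaves $X_K$ and the other $R_i$ unchanged.

*Step 1: the slack is rarely very negative.* Let $B_K=\max\{0,-\Gamma_K\}$, and take $f=\min\{1,B_K/\sqrt n\}$. Then $Y_f\ge-2\sqrt n+\frac12(B_K-\sqrt n)$, so (4) gives
$$\mathbb EB_K\le5\sqrt n+2\delta n\le\kappa n/2.$$

*Step 2: accuracy leaves little slack.* We have $\sum_iR_i=k\sum_K(\gamma n/2-U_K)$ and $Nk\ge m'$. So on $G$, the averages of $U_K$ and $X_K$ over groups are within $h$ of $\gamma n/2$ and $n/2$, respectively. For a uniformly random $K$, it follows that
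$$\mathbb E[\Gamma_K\mid G]\le\kappa n/2+2h\le\kappa n,\qquad\mathbb E[X_K\mid G]\ge5n/12.$$
By Step 1, $\mathbb E[\max\{0,\Gamma_K\}\mid G]\le2\kappa n$, so $\Pr[\Gamma_K>24\kappa n\mid G]\le1/12$. Since $X_K\le n$, we also have $\Pr[X_K\ge n/4\mid G]\ge1/6$. Hence the events $G_K=G\cap\{X_K\ge n/4,\ \Gamma_K\le24\kappa n\}$ satisfy
$$\frac1N\sum_K\Pr[G_K]\ge\frac1{24}.\tag{5}$$

*Step 3: little slack forces a heavy tail.* Fix $K$, let $r=\min_{i\in K}R_i$, and define
$$H_K=\big\{|R_i|\le h\text{ for all }i\notin K,\quad X_K\ge n/4,\quad\Gamma_K-r\le25\kappa n\big\}.$$
Flipping a sign in group $K$, with $x$ fixed, does not change whether $H_K$ holds. We have $G_K\subseteq H_K\cap\{|r|\le h\}$, and on $H_K$ we have $\Gamma_K\le26\kappa n+(r-h)$.

Take $\lambda=2^{15}\kappa\le1/2$ and $f=\mathbf 1[H_K]\,e^{-\lambda|r-h|}$. Outside $H_K$, $Y_f=0$. There are two other cases.

- On $H_K\cap\{r\le h\}$, we have $f^j=fe^{-2\lambda x_j}$. Using $1-e^{-2\lambda x_j}\ge\lambda x_j$ and Cauchy–Schwarz,
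$$Y_f\ge f\cdot\big(\lambda(X^-)^2/n-\chi\Gamma_K\big).$$
If $\Gamma_K<-n/16$, the bracket is at least $n/32$. Otherwise $X^-=((1-\gamma^*)X_K+\Gamma_K)/2\ge n/32$, and the bracket is at least $32\kappa n-26\kappa n$. Either way, $Y_f\ge\kappa nf$.

- On $E_K=H_K\cap\{r>h\}$, we have $f-f^j\ge-2\lambda$ and $\chi\Gamma_Kf\le26\kappa n+1/\lambda$. Since $n\ge1/\kappa^2$, this gives $Y_f\ge-3\lambda n$.

On $G_K$ we have $f\ge e^{-2\lambda h}$, so (4) yields
$$\kappa e^{-2\lambda h}\Pr[G_K]\le3\lambda\Pr[E_K]+\delta.$$
On $E_K$, the set $\{i:R_i>h\}$ is exactly $K$. The events $E_K$ are therefore disjoint. Averaging over $K$ and using (5),
$$\frac{e^{-2\lambda h}}{24}\le\frac{3\cdot2^{15}}N+\frac\delta\kappa\le\frac{2^{17}}N.$$
Thus $h=\Omega(\log N/\kappa)$, as required. ∎

This gives the first two rows of Table 1.

- Suppose, in addition to the conditions on $\epsilon$ and $\kappa$, that $d^{-O(1)}\le\delta\le1/d$, $\;\kappa\ge d^{-1/4}$, and $\log^2d\le m\le d^{1/4}$, with $d$ large. Then $\log Q=\Theta(\log(md/\delta))$, so Theorems 8 and 12 match up to a constant factor.
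- Take a fixed $\epsilon\le1$, $\;m=m_0$, $\;\kappa=m_0/\sqrt d$, and $\delta\le1/d$. For large $d$, Theorem 12 shows that LPs with $V_\epsilon=0$ can require violation $\Omega(\sqrt d)$. Theorem 8 and Lemma 3 give $\tilde O(\sqrt d)$.

## 5 Discussion

Column private LPs combine features of the local and central models of privacy. Local randomized response determines *which* programs can be solved. The budget left over determines *how accurately*, at the rate of the central Gaussian mechanism.

Two questions remain. Our solver needs $\delta>0$, and we do not know the optimal additive error under pure privacy. We have also given each person only one variable. If each person has several, as in assignment problems, we expect locally private channels with several outputs to take the place of flat points.

## References

- [ALS21] R. Alweiss, Y. P. Liu, M. Sawhney. Discrepancy minimization via a self-balancing walk. STOC 2021.
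- [BS16] M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC 2016.
- [CZ26] D. Chu, R. Zhang. Row-private symmetric cone programming: scale-efficient algorithm and lower bound. arXiv:2611.40177.
- [DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
- [DR14] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy.* 2014.
- [Dup26] M. Dupré la Tour. Differentially private multicolor discrepancy and fair division of indivisible goods. arXiv:2609.15372.
- [ENNV25] A. Ene, H. L. Nguyen, T. D. Nguyen, A. Vladu. Solving linear programs with differential privacy. arXiv:2507.10946.
- [ENNV26] A. Ene, H. L. Nguyen, T. D. Nguyen, A. Vladu. Solving positive linear programs with differential privacy. arXiv:2604.26838.
- [GPV08] C. Gentry, C. Peikert, V. Vaikuntanathan. Trapdoors for hard lattices and new cryptographic constructions. STOC 2008.
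- [HHRW16] J. Hsu, Z. Huang, A. Roth, Z. S. Wu. Jointly private convex programming. SODA 2016.
- [HRRU14] J. Hsu, A. Roth, T. Roughgarden, J. Ullman. Privately solving linear programs. ICALP 2014.
- [HT10] M. Hardt, K. Talwar. On the geometry of differential privacy. STOC 2010.
- [HZ18] Z. Huang, X. Zhu. Near optimal jointly private packing algorithms via dual multiplicative weight update. SODA 2018.
- [Kle00] P. Klein. Finding the closest lattice vector when it's unusually close. SODA 2000.
- [KMMST25] H. Kaplan, Y. Mansour, S. Moran, U. Stemmer, N. Tur. On differentially private linear algebra. STOC 2025.
- [KOV16] P. Kairouz, S. Oh, P. Viswanath. Extremal mechanisms for local differential privacy. JMLR 2016.
- [MSVV21] A. Muñoz Medina, U. Syed, S. Vassilvitskii, E. Vitercik. Private optimization without constraint violations. AISTATS 2021.
- [SNJ23] T. Steinke, M. Nasr, M. Jagielski. Privacy auditing with one (1) training run. NeurIPS 2023.
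- [War65] S. L. Warner. Randomized response: a survey technique for eliminating evasive answer bias. JASA 1965.
- [ZZCS25] H. Zhang, S. Zhang, I. Colbert, R. Saab. Provable post-training quantization: theoretical analysis of OPTQ and Qronos. arXiv:2508.04853.
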